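\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FD}{\textup{\textsf{FD}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}

\title{\sffamily Matrix Sketching Guarantees by Local Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Desai, Ghashami, and Phillips proved that their streaming matrix sketch
$\alpha$-\FD{} satisfies a covariance bound and a relative-error projection
bound. We give a proof of a few lines for both, with the same constants.

Earlier analyses have two stages: they bound the covariance error, and then
convert it into projection error. We remove the second stage. The input is the
sum of the sketch and the pieces that the algorithm discards, and on each
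discarded piece \emph{every} $k$-dimensional subspace is nearly optimal. So the
best subspace for the sketch is nearly optimal for the input. The estimate
expressing this also gives the covariance bound.
\end{abstract}

\section{Introduction}
A matrix sketch replaces a tall matrix $A$, read one row at a time, by a matrix
$B$ with only $\ell$ rows. The standard deterministic method is Liberty's
Frequent Directions (\FD)~\cite{Lib13}, which makes room for a new row by
shrinking all $\ell$ singular values of $B$. Its relative-error guarantees are
due to Ghashami and Phillips~\cite{GP14}; see also~\cite{GLPW16}.

Desai, Ghashami, and Phillips~\cite{DGP15} found that shrinking only the smallest
$\alpha\ell$ singular values is much more accurate in practice. Their main theorem
\cite[Theorem~3.1]{DGP15} states that this variant, $\alpha$-\FD, keeps both the
covariance and the projection guarantee of \FD, with $\alpha\ell$ in place of
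$\ell$.

Liberty~\cite{Lib22} later gave a very short proof of the covariance guarantee for
\FD, and it adapts directly to $\alpha$-\FD. It does not treat the projection
guarantee, so the shortest complete proof we know of follows it with a separate
reduction from~\cite{GP14,GLPW16} or~\cite{CEMMP15}. Can the whole theorem be
proved with the effort that Liberty spends on its first half? We show that it can.

\subsection{Notation and Problem Statement}
The input $A\in\R^{n\times d}$ has rows $a_1,\dots,a_n$. For a matrix $M$ with $d$
columns and an orthogonal projection $Q\in\R^{d\times d}$, write
\[
\cost_M(Q)=\|M-MQ\|_F^2=\tr\bigl(M^TM(I-Q)\bigr).
\]
This is linear in the Gram matrix $M^TM$. Let $M_k$ be the singular value
decomposition (SVD) of $M$ truncated to its $k$ leading terms, with ties broken
arbitrarily. Let $Q_M=M_k^\dagger M_k$ be the orthogonal projection onto the row
space of $M_k$; it has rank at most $k$, and $MQ_M=M_k$.

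Like the earlier proofs of the projection bound, we use the defining property of
the truncated SVD: $M_k$ minimizes $\|M-X\|_F$ over all $X$ of rank at most
$k$~\cite{EY36}. In particular,
\begin{equation}\label{eq:svd}
\cost_M(Q)\ \ge\ \|M-M_k\|_F^2\ =\ \cost_M(Q_M)
\qquad\text{whenever }\operatorname{rank}Q\le k.
\end{equation}
No other result is invoked.

\paragraph{Error measures.}
The \emph{covariance error} along a unit vector $x$ is $\|Ax\|^2-\|Bx\|^2$. The
\emph{projection error} is $\|A-\pi_{B_k}(A)\|_F^2=\cost_A(Q_B)$, where
$\pi_{B_k}(A)=AQ_B$. Both are compared with the optimum
$\|A-A_k\|_F^2=\cost_A(Q_A)$.

\subsection{Frequent Items, Local Ratio, and Intuition}
The idea is easiest to see in the Misra--Gries sketch~\cite{MG82}, the ancestor of
\FD. It counts items in a stream, and frees space by throwing away groups of $m$
distinct items. Suppose we must choose $k<m$ labels, and we pay one unit for each
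stream element whose label was not chosen. On a discarded group, any choice pays
at least $m-k$ and at most $m$. The lower count gives the tail bound of Berinde
\emph{et al.}~\cite{BCIS09}, as explained in~\cite[Lemma~2.1]{GP14}. The two counts
together say that, up to a factor $m/(m-k)$, our choice makes no difference on the
discarded groups. We may as well choose what is best for the elements that remain.

This is the \emph{local ratio} principle of Bar-Yehuda and
Even~\cite{BE85,BBFR04}: a solution that is $r$-approximate for each of several
cost functions is $r$-approximate for their sum. For matrices, a group of $m$
distinct items becomes a projection of rank $m$, and counting becomes taking a
trace.

\subsection{Contributions}
We prove the main theorem of~\cite{DGP15} in full by evaluating one trace identity
at $Q_A$ and at $Q_B$. The projection bound is the ratio of the two resulting
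estimates, and its proof makes no use of the covariance bound.

The Gram matrix decomposition and the covariance half of our argument are
Liberty's~\cite{Lib22}, adapted to $\alpha$-\FD. Splitting projection costs by
linearity of the trace is also standard; see Cohen
\emph{et al.}~\cite[Section~4]{CEMMP15}. What is new, to our knowledge, is to read
\FD{} as a local ratio algorithm, which makes the reduction from covariance error
to projection error unnecessary.

Appendix~\ref{app:general} notes that the same proof covers the abstract version
of the theorem \cite[Lemma~3.1]{DGP15} and the fast variant of the algorithm. We
do not revisit the separate results of~\cite{DGP15} on SpaceSaving variants and
row sampling.

\section{The Sketching Algorithm and Its Known Analyses}

\paragraph{Parameterized \FD.}
Fix $\alpha\in(0,1]$ and put $m=\alpha\ell$, an integer as in~\cite{DGP15}.%
\footnote{Otherwise take $m=\lceil\alpha\ell\rceil$. Both bounds are nonincreasing
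in $m$, so they still hold with $\alpha\ell$.}
Start with $B=0\in\R^{\ell\times d}$, and do the following for $i=1,\dots,n$.
\begin{enumerate}
\item \emph{Insert.} Write $a_i$ into a zero row of $B$.
\item \emph{Reduce.} If no zero row remains, compute an SVD $B=USV^T$, with
singular values $\sigma_1\ge\dots\ge\sigma_\ell$ (padded with zeros if $d<\ell$)
and right singular vectors $v_j$. Set $\delta_i=\sigma_\ell^2$. Form $S'$ from $S$
by replacing $\sigma_j$ with $(\sigma_j^2-\delta_i)^{1/2}$ for the last $m$
indices $j$, and set $B\leftarrow S'V^T$.
\end{enumerate}
A reduction makes row $\ell$ zero, so the next insertion is always possible. The
case $\alpha=1$ is \FD.

\begin{table}[ht]
\centering\small
\begin{tabular}{|r||l|l|}
\hline
 & covariance bound & projection bound\\ \hline
\cite{GP14,GLPW16,DGP15} & three Properties, then solve for $\Delta$
 & a second chain of estimates\\
\cite{Lib22} & one trace identity & not treated\\
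Section~\ref{sec:new} & one trace identity & the same identity\\ \hline
\end{tabular}
\caption{Analyses of \FD{} and $\alpha$-\FD. Here $\Delta=\sum_i\delta_i$.}
\end{table}

\paragraph{Covariance error.}
The proof in~\cite{DGP15} follows~\cite{GP14,GLPW16}. It telescopes directional
norms and Frobenius norms separately to obtain three Properties (recalled in
Appendix~\ref{app:general}). It then expands in the singular vectors of $A$ to get
$m\Delta\le\|A-A_k\|_F^2+k\Delta$, and solves for $\Delta$. Liberty~\cite{Lib22}
telescopes Gram matrices instead. He takes a trace against $I-Q_A$ and drops the
nonnegative contribution of the sketch.

\paragraph{Projection error.}
The second stage in~\cite{GP14,GLPW16,DGP15} applies the Pythagorean theorem,
passes from $A$ to $B$, exchanges the singular vectors of $B$ for those of $A$,
passes back to $A$ by paying the covariance error in each of $k$ directions, and
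substitutes the bound on $\Delta$. Lemmas 4 and 5 of~\cite{CEMMP15} give a
reduction of the same kind in terms of traces. We avoid this stage by keeping the
term that Liberty drops.

\section{New Analysis of Parameterized \FD}\label{sec:new}
Below, $B$ is the final sketch, sums over $i$ run over the reductions with
$\delta_i>0$, and $\Delta=\sum_i\delta_i$.

\begin{lemma}\label{lem:split}
There are orthogonal projections $P_i$ of rank $m$ such that
\begin{equation}\label{eq:split}
A^TA=B^TB+\sum_i\delta_iP_i .
\end{equation}
\end{lemma}
\begin{proof}
The Gram matrix of the sketch starts at $0$. Inserting a row $a$ adds $a^Ta$ to
it, for a total of $A^TA$. A reduction subtracts
$V(S^TS-S'^TS')V^T=\delta_iP_i$, where $P_i=\sum_{j=\ell-m+1}^{\ell}v_jv_j^T$.
\end{proof}

This already gives the theorem of Desai, Ghashami, and Phillips.%
\footnote{The range of $k$ is misprinted there as $k>\alpha\ell$, where the
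denominators are negative. Also, $B_k$ is defined by the top $k$ singular vectors
in their Lemma~3.1 and called the top $k$ rows in their Theorem~3.1. These span
the same space once $B$ is stored in the form $SV^T$, as it is after each
reduction.}

\begin{theorem}\label{thm:main}
Let $B\in\R^{\ell\times d}$ be the output of $\alpha$-\FD{} on
$A\in\R^{n\times d}$. For every integer $0\le k<\alpha\ell$ and every unit vector
$x$,
\[
0\le\|Ax\|^2-\|Bx\|^2\le\frac{\|A-A_k\|_F^2}{\alpha\ell-k}
\quad\text{and}\quad
\|A-\pi_{B_k}(A)\|_F^2\le\frac{\alpha\ell}{\alpha\ell-k}\,\|A-A_k\|_F^2 .
\]
\end{theorem}
\begin{proof}
Let $Q$ be an orthogonal projection of rank at most $k$. Multiplying
\eqref{eq:split} by $I-Q$ and taking traces gives
\begin{equation}\label{eq:cost}
\cost_A(Q)=\cost_B(Q)+\sum_i\delta_i\bigl(m-\tr(P_iQ)\bigr).
\end{equation}
Here $0\le\tr(P_iQ)\le k$, since this trace is the sum of $q^TP_iq\in[0,1]$ over
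an orthonormal basis of the range of $Q$. Taking $Q=Q_B$ and then $Q=Q_A$, and
using \eqref{eq:svd}, we get
\begin{align}
\|A-\pi_{B_k}(A)\|_F^2&\ \le\ \|B-B_k\|_F^2+m\Delta,\label{eq:upper}\\
\|A-A_k\|_F^2&\ \ge\ \|B-B_k\|_F^2+(m-k)\Delta.\label{eq:lower}
\end{align}
Term by term, the right side of \eqref{eq:upper} is at most $m/(m-k)$ times that
of \eqref{eq:lower}. This is the projection bound. Finally,
$\|Ax\|^2-\|Bx\|^2=\sum_i\delta_i\,x^TP_ix\in[0,\Delta]$ by \eqref{eq:split}, and
$\Delta\le\|A-A_k\|_F^2/(m-k)$ by \eqref{eq:lower}.
\end{proof}

In particular, the covariance error is at most $\eps\|A-A_k\|_F^2$ once
$\alpha\ell\ge k+1/\eps$, and the projection error is at most
$(1+\eps)\|A-A_k\|_F^2$ once $\alpha\ell\ge k+k/\eps$.

\appendix
\section{Further Error Bounds from the Same Proof}\label{app:general}
Nothing here is needed for Theorem~\ref{thm:main}. Its proof used only
\eqref{eq:split} with $\delta_i>0$, $0\preceq P_i\preceq I$, and $\tr P_i=m$. So it
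applies unchanged to any decomposition of this form, for any real $m>k$.

\paragraph{The three Properties.}
Let $B$ be any matrix with $d$ columns, and put $E=A^TA-B^TB$. The hypotheses of
\cite[Lemma~3.1]{DGP15} say that $E\succeq0$, $E\preceq\Delta_0I$, and
$\tr E\ge m\Delta_0$ for some $\Delta_0$. If $E=0$, then \eqref{eq:split} holds
with an empty sum. Otherwise it holds with the single term given by
$\delta_1=(\tr E)/m\ge\Delta_0$ and $P_1=E/\delta_1$. Hence every such $B$
satisfies both bounds.

\paragraph{Fast Parameterized \FD.}
For even $m$, this variant takes $\delta_i=\sigma_{\ell-m/2}^2$ and lowers each of
the last $m$ squared singular values by $\min(\sigma_j^2,\delta_i)$. The matrix
removed from $B^TB$ has its eigenvalues in $[0,\delta_i]$. Its trace is at least
$(m/2)\delta_i$, because each index $\ell-m<j\le\ell-m/2$ contributes $\delta_i$.
Summing gives $0\preceq E\preceq\Delta I$ and $\tr E\ge(m/2)\Delta$. So both bounds
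hold with $\alpha\ell/2$ in place of $\alpha\ell$, for all $k<\alpha\ell/2$.

\paragraph{Constrained subspaces.}
Return to $\alpha$-\FD, and let $\mathcal Q$ be any family of orthogonal
projections of rank at most $k<m$. Suppose $\hat Q\in\mathcal Q$ minimizes
$\cost_B$ over $\mathcal Q$ up to a factor $\gamma\ge1$. For every
$Q\in\mathcal Q$, two uses of \eqref{eq:cost} give
\[
\cost_A(\hat Q)\ \le\ \gamma\cost_B(Q)+m\Delta
\ \le\ \max\Bigl\{\gamma,\frac{m}{m-k}\Bigr\}\cost_A(Q).
\]
Thus one loses only the larger of the two factors, where the general reduction
\cite[Lemmas 4 and 5]{CEMMP15} gives their product.

\end{document}
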